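# A Bayesian boosting theorem for unseen observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We carry the program of Nock and Sebban (2001), boosting toward the Bayes risk by means of matching observations, from the training error to the true error. Suppose that the Bayes rule of a two-class problem is weakly learnable (for instance, a vote with a margin), that the noise is otherwise arbitrary, and that there are at most $S$ distinct observations. From $m$ independent examples, with $m$ at least a fixed polynomial in the size parameter of the weak learner, we boost in polynomial time to within

$$O\left(\frac{S}{m\ln m}+\sqrt{\frac{S}{m\ln^3 m}}+m^{-c}\right)$$

of the Bayes risk, for a constant $c>0$. If Learning with Errors is subexponentially hard, and $m$ and $S$ are polynomial in the dimension, no polynomial-time learner improves the sum of the first two terms (capped at 1) by more than a constant factor. Under the same assumptions on weak learning and hardness, an application gives the exact excess risk attainable with a fixed number of labels per observation.

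*Keywords:* Boosting; Bayes risk; Risk bounds; Label noise; Computational lower bounds

## 1. Introduction

A boosting algorithm turns weak hypotheses into an accurate vote. Without noise, the error of this vote can be driven to zero (Schapire and Singer, 1998). With noise, the natural target is the Bayes risk, and it is much harder to reach, even when the Bayes rule is itself a vote with a margin. Random noise already defeats boosters based on a convex criterion (Long and Servedio, 2010). When every label is flipped with probability at most $\eta<1/2$, an error close to $\eta$ can be obtained (Diakonikolas et al., 2019, 2021), but this may be far above the Bayes risk. The gap is believed to be unavoidable in polynomial time (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022; Diakonikolas et al., 2022).

In the instances behind these hardness results, no observation occurs twice. Nock and Sebban (2001) drew attention to samples in which several examples share a description, and proposed to weight each example by the agreement among the labels attached to it. Their bound concerns the training error. It leaves open how much such coincidences can do for the true error. The baseline is the table that stores the majority label of each description. With $m$ examples and $S$ descriptions, its excess risk is of order $\sqrt{S/m}$ (Devroye et al., 1996), so it needs $m\gg S$.

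We answer this question up to constant factors, for $m\le S^{1+c}$ and $m$ polynomially large. Given a weak learner for the Bayes rule, a booster with suitable weights approaches the Bayes risk as soon as $m\gg S/\ln S$ (Theorem 3). At this sample size almost every future observation may be absent from the sample. No bound on the noise rate is required. The weights are often negative, and only their expectations have the right sign. Under the Learning with Errors (LWE) assumption, the resulting rate is optimal among all polynomial-time learners (Theorem 4). Finally, when each observation is deliberately labeled $k$ times, the same arguments give the optimal excess risk exactly. It is $1/2$ for one label, $1/8$ for two, and about $0.44/k^2$ for large fixed $k$ (Theorem 5).

Several tools are borrowed. Sigmoid criteria appear in (Mason et al., 2000), and boosting by relabeling in (Kalai and Kanade, 2009). Unbiased estimates of polynomials, lower bounds by moment matching, and the scale $S/\ln S$ come from the estimation of numerical properties of distributions (Valiant and Valiant, 2011; Jiao et al., 2018; Wu and Yang, 2019). Our reduction from LWE follows the plan of Diakonikolas et al. (2022).

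## 2. Boosting with rarely matching observations

Examples $(\boldsymbol x,y)$ are drawn independently from a distribution on $X\times\{-1,+1\}$, with $X$ countable. Let $p(\boldsymbol x)$ be the probability of the description $\boldsymbol x$, and put

$$u(\boldsymbol x)=E[y\mid \boldsymbol x],\qquad \delta(\boldsymbol x)=|u(\boldsymbol x)|.$$

Fix a Bayes rule $y^*:X\to\{-1,+1\}$, that is, a rule with $y^*u\ge0$. Let $\epsilon^*$ be its error, and let $[\![P]\!]$ be the indicator of a predicate $P$. The error of any classifier $H$ is

$$\epsilon(H)=\epsilon^*+E\big[\delta\,[\![H\ne y^*]\!]\big].$$

Let $A\ge1$ and $B\ge2$. An *$(A,B)$-weak learner for $y^*$* receives $\theta\in(0,1)$ and $\lceil(B/\theta)^A\rceil$ independent examples $(\boldsymbol x,\tilde y)$ with $\boldsymbol x\sim p$, and returns $h:X\to[-1,1]$. We ask something of it only when $y^*$ is a Bayes rule for the label $\tilde y$ and $E[\tilde y y^*]\ge\theta$. In that case, with probability at least $1/2$, its *edge* $E[\tilde yh]$ must be at least $(\theta/B)^A$. Running times count a call to the weak learner, or to one of its hypotheses, as one step.

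The usual margin condition provides such a learner. Let $X\subset[-1,1]^N$, where the features may be the outputs of $N$ base classifiers. Say that $y^*$ has *margin* $\gamma_0$ if, for some $\boldsymbol c$ with $\|\boldsymbol c\|_1\le1$, we have $y^*(\boldsymbol x)\langle\boldsymbol c,\boldsymbol x\rangle\ge\gamma_0$ almost surely. For $\tilde y$ as above, $E[\tilde y\langle\boldsymbol c,\boldsymbol x\rangle]\ge\gamma_0\theta$, so some feature or its negation has edge at least $\gamma_0\theta$. By Hoeffding's inequality, selecting the empirically best one is a weak learner with $A=2$ and $B=O(\sqrt{\ln 2N}/\gamma_0)$.

We first recall our starting point, in which $Z_t$ and $D_{T+1}$ are the normalizers and the final distribution of AdaBoost.

**Theorem 1** (Nock and Sebban, 2001). *When all quantities are computed on the training sample, the output $H=\mathrm{sign}(F)$ of AdaBoost satisfies*

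$$\epsilon(H)\le\epsilon^*+\Big(\prod_tZ_t\Big)E_{D_{T+1}}[\delta].$$

The last term equals $E[\delta e^{-yF}]$, which is at least $E[\delta\sqrt{1-\delta^2}]$. It therefore cannot vanish unless $\delta$ takes only the values 0 and 1. Moreover, the true $\delta(\boldsymbol x)$ cannot be estimated from a description seen once or twice. We change both the criterion and the weights.

A *weighted example* is a tuple $(\boldsymbol x,y,\omega_+,\omega_-)$. The weights lie in $[-M,M]$, with $M\ge1$, and are independent of $y$ given $\boldsymbol x$. We require that

$$K_b(\boldsymbol x):=E[\omega_b\mid\boldsymbol x]\ge0\qquad(b=\pm1).$$

The cost of a classifier is

$$R(H)=-E\big[yH(\boldsymbol x)\,\omega_{H(\boldsymbol x)}\big]
=E\big[\delta K_{-y^*}[\![H\ne y^*]\!]\big]-E\big[\delta K_{y^*}[\![H=y^*]\!]\big].\tag{1}$$

Fig. 1 gives the boosting algorithm.

> **SignedBoost** (accuracy $\zeta$)
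>
> **Initialize:** $\lambda=\zeta/(8M)$; $\phi(a)=\lambda e^a/(1+\lambda e^a)$; $\gamma=\frac12(\lambda^2/B)^A$; $T=\lceil\gamma^{-2}\rceil$; $F_0=0$.
>
> **for** $t=0,\dots,T-1$
>
> - Give each fresh weighted example a random label $\tilde y=\pm1$ of mean $\frac yM\sum_b\omega_b\,\phi'(bF_t(\boldsymbol x))$.
> - Run the weak learner several times with $\theta=\lambda^2$, and keep the hypothesis $h_t$ of largest edge on fresh examples.
> - Set $F_{t+1}=F_t+5\gamma h_t$.
>
> **return** the classifier $H_t=\mathrm{sign}(F_t)$ of smallest cost on fresh examples.

Fig. 1. Boosting with weights that are nonnegative only in expectation.

**Theorem 2.** *Suppose that $y^*$ has an $(A,B)$-weak learner, and let $0<\zeta\le1$. From at most $(BM/\zeta)^{A'}$ independent weighted examples, where $A'$ depends only on $A$, SignedBoost returns $H$ with $E[R(H)]\le\zeta$.*

**Proof.** Put $C_b=-buK_b$, so that $R(H)=\sum_bE[C_b[\![H=b]\!]]$. Our criterion is

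$$Z(F)=\sum_bE[C_b\,\phi(bF)].$$

At each point $|C_b|\le M$, and at most one of $C_+,C_-$ is negative. Hence $Z\ge-M$, and $Z(0)\le2M\lambda=\zeta/4$.

At round $t$,

$$M\,E[\tilde y\mid\boldsymbol x]=u\sum_bK_b\,\phi'(bF_t)=y^*\sum_b|C_b|\,\phi'(bF_t).\tag{2}$$

Thus $y^*$ is a Bayes rule for $\tilde y$ at every round.

We have $\phi'=\phi(1-\phi)$. It follows that $1-\phi(a)\le2\phi'(a)/\lambda$ for $a\ge0$, and $\phi(a)\le2\phi'(a)/\lambda$ for $a\le0$. With (2), this gives

$$R(H_t)\le Z(F_t)+\frac{2M}{\lambda}E[\tilde yy^*].\tag{3}$$

Suppose that $Z(F_t)\le\zeta/4$ and $R(H_t)>\zeta/2$. Then (3) gives $E[\tilde yy^*]>\lambda^2$, so each run of the weak learner has edge at least $2\gamma$ with probability at least $1/2$. If one run succeeds and the edges are estimated within $\gamma/2$, then $E[\tilde yh_t]\ge\gamma$. By (2), the derivative of $Z$ in the direction $h_t$ is $-M\,E[\tilde yh_t]$. Since $|\phi''|\le1/10$, Taylor's formula yields

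$$Z(F_{t+1})\le Z(F_t)-5M\gamma^2+\frac{M(5\gamma)^2}{10}=Z(F_t)-\frac52M\gamma^2.$$

This cannot happen at all $T$ rounds, because $Z\ge-M$. Some $H_t$ therefore has $R(H_t)\le\zeta/2$. If the costs are estimated within $\zeta/8$, the output has cost at most $3\zeta/4$.

With $O(\ln(2TM/\zeta))$ runs per round, and polynomial sample sizes given by Hoeffding's inequality, the total failure probability is at most $\zeta/(4M)$. Since $|R|\le M$, the theorem follows. □

By (1), we want $K_{-y^*}\ge1$ and $K_{y^*}$ as small as possible. We now build such weights from the coincidences of an ordinary sample. Define

$$r(m,S)=\min\left\{1,\ \frac{S}{m\ln m}+\sqrt{\frac{S}{m\ln^3m}}\right\}.$$

**Theorem 3.** *Suppose that $y^*$ has an $(A,B)$-weak learner. There are $C,c>0$, depending only on $A$, and a polynomial-time algorithm that, from $m\ge B^C$ independent examples, returns $H$ with*

$$E[\epsilon(H)]\le\epsilon^*+C\,E\left[\min\left\{\delta(\boldsymbol x),\ \frac1{mp(\boldsymbol x)\ln m}+\frac1{\sqrt{mp(\boldsymbol x)\ln^3m}}\right\}\right]+Cm^{-c}.\tag{4}$$

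*In particular, if $p$ is supported on at most $S$ descriptions, then*

$$E[\epsilon(H)]\le\epsilon^*+C\,r(m,S)+Cm^{-c}.$$

*The algorithm knows neither $S$, $p$ nor $\delta$.*

**Proof.** Let $L=\lfloor\ln m/(64A')\rfloor$. By enlarging $C$, we may assume that $m$ is large.

*The polynomial.* Let $T_L$ be the Chebyshev polynomial of degree $L$, and define the polynomials

$$\Phi_L(v)=\frac{1-T_L(1-2v)}{2L^2v},\qquad K(v)=\Phi_L(v)(1-v)^L.$$

For $v=\sin^2a$, we have $\Phi_L(v)=\sin^2(La)/(L^2\sin^2a)$. Hence

$$0\le\Phi_L(v)\le\min\{1,\,1/(L^2v)\}\qquad(0\le v\le1).\tag{5}$$

All derivatives of $T_L$ at 1 are nonnegative, and $T_L'(1)=L^2$. So $\Phi_L(-v)$ has nonnegative coefficients and constant term 1, and its coefficients sum to at most $T_L(3)\le6^L$. Consequently $\Phi_L\ge1$ and $K\ge1$ on $[-1,0]$. Writing $K(v)=\sum_{i<2L}a_iv^i$, we also get $\sum_i|a_i|\le12^L$.

*The weights.* We apply Theorem 2 with $M=12^L$ and $\zeta=2^{-L}$. If $m\ge B^{16A'}$, it needs $q\le m^{1/8}$ weighted examples. Take three disjoint parts of the sample:

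- $\lceil\sqrt m\rceil$ examples, whose descriptions form a set $X_0$;
- $q$ examples for SignedBoost;
- $2L$ blocks, whose sizes are independent Poisson variables of mean $m/(8L)$.

The sample runs out with probability $e^{-\Omega(m)}$, so we may analyze the algorithm as if the supply were unlimited.

Let $v_l(\boldsymbol x)\in\{-1,0,1\}$ be the sign of the sum of the labels of $\boldsymbol x$ in block $l$. Because the block sizes are Poisson, these votes are independent over all pairs $(l,\boldsymbol x)$. Let $\bar v(\boldsymbol x)$ be their mean. Put $\omega_b=0$ for $\boldsymbol x\in X_0$, and otherwise

$$\omega_b=\sum_{i<2L}a_i\,b^i\,v_1(\boldsymbol x)\cdots v_i(\boldsymbol x).$$

Then $|\omega_b|\le M$, and $K_b=K(b\bar v)\ge0$ outside $X_0$. The final classifier uses the majority label over all blocks on $X_0$, and the output of SignedBoost elsewhere.

*The mean vote.* For odd $n$, the mean of the majority of $n$ labels is an odd function of $u$, with derivative

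$$n\binom{n-1}{(n-1)/2}2^{1-n}(1-u^2)^{(n-1)/2}.$$

This is at least $\sqrt{n/(2e)}\ge0.4\sqrt n$ when $|u|\le n^{-1/2}$. For even $n\ge2$, the mean is the same as for $n-1$. So for every $n$, the mean multiplied by $y^*$ is at least $0.4\min\{1,\delta\sqrt{n/2}\}$.

In a block, $n$ is Poisson of mean $s=mp(\boldsymbol x)/(8L)$. By the Paley–Zygmund inequality, $n>s/2$ with probability at least $s/(4+4s)$, and then $n\ge(1+s)/3$. Therefore

$$y^*\bar v\ \ge\ \frac{0.1\,s}{1+s}\min\left\{1,\delta\sqrt{\frac{1+s}{6}}\right\}\ \ge\ 0.04\min\left\{1,\frac{\delta s}{\sqrt{1+s}}\right\}.$$

If $|\bar v|\ge0.04$, then $K(|\bar v|)\le0.96^L$. Otherwise $|\bar v|\ge0.04\,\delta s/\sqrt{1+s}$, and we use (5). In both cases,

$$\delta K(|\bar v|)\le\min\left\{\delta,\ \frac{25}{L^2}\Big(\frac1s+\frac1{\sqrt s}\Big)\right\}+0.96^L.\tag{6}$$

*The error outside $X_0$.* Imagine first that each of the $q$ examples receives its own independent copy of the votes. Given $X_0$, the weighted examples are then independent. Outside $X_0$ we have $K_{-y^*}=K(-|\bar v|)\ge1$. By Theorem 2 and (1), the expected excess error outside $X_0$ is at most $E[\delta K(|\bar v|)]+\zeta$.

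The actual votes can be coupled with these copies unless two of the $q$ examples share a description outside $X_0$. This event has probability at most

$$q^2\sum_{\boldsymbol x}p(\boldsymbol x)^2(1-p(\boldsymbol x))^{\sqrt m}\le q^2/\sqrt m\le m^{-1/4}.$$

*The error on $X_0$.* The sum of the labels of $\boldsymbol x$ over all blocks has mean $y^*\delta pm/4$ and variance $pm/4$. By Markov's inequality for its absolute deviation, it fails to have sign $y^*$ with probability at most $2/(\delta\sqrt{pm})$. So $\boldsymbol x$ contributes at most $2\sqrt{p/m}$ to the excess error. The sum over $X_0$ is at most $2\sqrt{|X_0|/m}=O(m^{-1/4})$.

Adding these bounds and using (6) proves (4). The second claim follows from $\sum_{\boldsymbol x}\sqrt{p(\boldsymbol x)}\le\sqrt S$. □

The table of majority labels can exploit a description only when $p(\boldsymbol x)$ is at least of order $1/m$. In (4), this threshold drops to $1/(m\ln m)$. Each single weight is a very poor estimate, but the weak learner pools the weights of many descriptions.

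For more than two classes, suppose that for each pair of classes, the rule naming the more probable of the two is weakly learnable. Learn each such rule by Theorem 3, replacing the labels of other classes by fair coins, and predict by a knock-out tournament. Along the chain of duels from the Bayes class to the winner, the differences of class probabilities telescope. The excess risk is thus at most the sum of the pairwise excess risks.

## 3. A matching lower bound

Draw a secret $\boldsymbol g\in\{-1,1\}^n$ uniformly subject to $g_n=1$. A *planted sample* is a point $\boldsymbol a\in[-1/2,1/2)^n$ whose first $n-1$ coordinates are independent and uniform, and which satisfies $\langle\boldsymbol g,\boldsymbol a\rangle=e\pmod 1$. Here $e$ is an independent centered Gaussian of standard deviation $n^{-6}$.

**Assumption (LWE).** *No algorithm running in time $2^{O(n^{2/3})}$ distinguishes planted samples from uniform ones with constant advantage.*

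This follows from the standard assumption that LWE with polynomial modulus cannot be solved in time $2^{n^{1-\Omega(1)}}$ (Diakonikolas et al., 2022, Assumption 2.4 and Lemma 2.5). As there, we neglect the exponentially small errors of finite precision.

Let $\mathcal C(N,S)$ be the class of problems on $[-1,1]^N$ that have at most $S$ descriptions and a Bayes rule of margin $1/N$. A *polynomial-time learner* runs in time polynomial in $N$, and may output any classifier that can be evaluated in such time.

**Theorem 4.** *Assume (LWE). There is an absolute constant $c_0>0$ with the following property. Let $m=m(N)$ and $S=S(N)$ tend to infinity, be polynomially bounded, and be computable in polynomial time. No polynomial-time learner using $m$ examples satisfies*

$$E[\epsilon(H)]\le\epsilon^*+c_0\,r(m,S)$$

*on every problem of $\mathcal C(N,S)$ for all large $N$.*

For suitable absolute constants $C,c>0$, Theorems 3 and 4 thus agree up to a constant factor on $\mathcal C(N,S)$ whenever $N^C\le m\le S^{1+c}$ and $S$ is polynomial in $N$. The obstacle is computational, since exhaustive minimization of the training error over linear separators has excess risk $O(\sqrt{N/m})$.

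The proof uses three lemmas. The first adapts the rescaling and carving construction of Diakonikolas et al. (2022). We need a margin, and also a likelihood ratio bounded by $1+o(1)$, which Nasser and Tiegel (2022) obtained for statistical queries. We therefore give a full proof.

**Lemma 1.** *Assume (LWE). For large $N$, there are finitely supported distributions $P_+,P_-$ on $[-1,1]^N$ and a rule $f$, all depending on the secret, and a distribution $P_0$ not depending on it, such that:*

(a) *$f$ has margin $1/N$ on the union of the supports of $P_+$ and $P_-$, and $f=+1$ on the support of $P_+$;*

(b) *$P_-(\boldsymbol x)\le(1+o(1))P_+(\boldsymbol x)$, uniformly over the points where $f=+1$;*

(c) *the intersection of the two supports has mass $o(1)$ under each distribution, and every point has mass $N^{-\omega(1)}$;*

(d) *no polynomial-time algorithm distinguishes sample access to $(P_+,P_-)$ from sample access to $(P_0,P_0)$ with constant advantage for all large $N$.*

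**Proof.** Put

$$n=\lfloor(\log_2N)^{3/2}\rfloor,\quad\eta=n^{-3},\quad\tau=7n^{-2},\quad\kappa=n^{-0.05},\quad\Delta_-=\Delta=n^{0.55},\quad\Delta_+=0.$$

Let $I_+=[-1-\kappa,1+\kappa]$. Let $I_-$ be the set of $\xi\in[-1,1]$ such that

$$\big|\,|\Delta-\xi j|-(1+\kappa)|j|\,\big|\ge3\tau\quad\text{for all integers }|j|\le n.\tag{7}$$

Each $j\ne0$ excludes a length of at most $12\tau/|j|$, and $j=0$ excludes nothing. Both sets therefore have length $2+o(1)$.

Given $b=\pm1$, draw $\xi$ uniformly from $I_b$. Take a sample $\boldsymbol a$, add $\eta\Delta_b$ to its last coordinate modulo 1, and set $\boldsymbol a'=\boldsymbol a/(1+\eta\xi)$. Accept if $\|\boldsymbol a'\|_\infty\le1/(2+4\eta)$, and otherwise start again. Each coordinate of $\boldsymbol a$ is uniform, so the rejection probability is at most $4n\eta=o(1)$. If the samples are uniform, then $\boldsymbol a'$ is uniform on the accepted cube, whatever $b$ is.

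Now let the samples be planted. We condition on $|e|\le n^{-5}$, which changes each sample by only $e^{-\Omega(n^2)}$ in total variation. Let $\Lambda$ be the resulting density of $e$. Write

$$w=\langle\boldsymbol g,\boldsymbol a'\rangle=j+\eta d,$$

where $j$ is the integer nearest to $w$. The number $(1+\eta\xi)w-\eta\Delta_b-e$ is an integer and $|w|\le n/2$. So this integer is $j$, and $|w-j|\le3n\eta$. On the accepted cube, the density of $\boldsymbol a'$ is therefore

$$\frac{1+o(1)}{2}\int_{I_b}\Lambda\big(\eta(d+\xi w-\Delta_b)\big)\,\mathrm d\xi,\tag{8}$$

with a uniform $o(1)$. The integrand vanishes unless $|d+\xi j-\Delta_b|\le\tau$.

For $b=+1$, this gives $|d|\le(1+\kappa)|j|+\tau$. For $b=-1$, it gives $|d-\Delta|\le|j|+\tau$, and by (7) every point is of one of two kinds:

$$\text{covered: }\ |d|\le(1+\kappa)|j|-2\tau,\qquad\text{exposed: }\ d\ge(1+\kappa)|j|+2\tau.$$

Exposed points have $|j|\le\Delta/\kappa=n^{0.6}$, and lie outside the support for $b=+1$.

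At a covered point, $(1+\kappa)|w|-|d|\ge n^{-2}$. The integral in (8) for $b=+1$ thus equals the integral over the whole line, namely $1/(\eta|w|)$. This value also bounds the integral for $b=-1$, so the ratio of the densities is at most $1+o(1)$.

No covered point has $|j|\le\Delta/4$. For both values of $b$ we have $|j|\le|\sum_{i<n}g_ia_i|+1$. By Chebyshev's inequality, $|j|\le\Delta/4$ with probability $1-o(1)$.

Consider the polynomial

$$\Psi(w)=\prod_{|i|\le n^{0.6}}\Big(w-i-\eta\big((1+\kappa)|i|+\tfrac32\tau\big)\Big)\Big(w-i-\tfrac12\Big),$$

of degree $D=O(n^{0.6})$. It is negative at exposed points and positive on the rest of both supports. On these supports, each of its linear factors has modulus at least $\eta\tau/2$.

Round the coordinates of $\boldsymbol a'$ to multiples of $2^{-n}$. This preserves $j$, the sign of each factor, and at least half of its modulus. Let $\boldsymbol x$ list the monomials of degree at most $D$ in the rounded coordinates. There are $n^{O(D)}=N^{o(1)}$ of them, and we pad with zeros to length $N$. This defines $P_+$ and $P_-$, and also $P_0$ when the samples are uniform.

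Now $\Psi$ is a linear form in $\boldsymbol x$ whose coefficients have $\ell_1$ norm at most $(2n)^D$. Its sign $f$ has margin at least $(\eta\tau/(8n))^D\ge1/N$, which proves (a). Integrating the density comparison over rounding cells gives (b). The bound on $j$ gives the first part of (c). The second part holds because (8) is $O(n^6)$ and a cell has volume at most $2^{-n^2}$. Finally, time polynomial in $N$ is $2^{O(n^{2/3})}$, so (d) follows from the assumption. □

The next lemma attaches labels to these descriptions. A description will carry a real number $z$, its *type*, and a *record* of labels drawn from a law $Q_z$. We write $Q_\mu$ for the mixture of these laws over $z\sim\mu$.

Fix a type $z_0<0$, finitely supported distributions $\mu,\nu$ on $[0,\infty)$, and $\alpha\in(0,1)$. Let $\alpha'=c_1\alpha$, where $0<c_1<1$ is a constant. A *simulated triple* is drawn as follows. With probability $\alpha'$, take $\boldsymbol x\sim P_-$ and $z=z_0$. Otherwise take $\boldsymbol x\sim P_+$ and, independently, $z\sim\nu$. Then draw the record from $Q_z$. This requires no knowledge of the secret, but the sign of the type may contradict $f$.

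**Lemma 2.** *Suppose that $\alpha Q_{z_0}+(1-\alpha)Q_\nu$ and $Q_\mu$ are within $\beta$ in total variation. For large $N$, a simulated triple can be coupled with a* legal *triple that has the same description, a type $z'$, and a record of law $Q_{z'}$ given $(\boldsymbol x,z')$. Where $f=-1$, we have $z'=z_0$. Where $f=+1$, the type $z'$ is drawn from a mixture of $\mu$ and $\nu$. The two records differ with probability at most $\beta$, and the two types with probability $o(1)$.*

**Proof.** Outside the intersection of the supports, the simulated triple is already legal by (a) and (b), and we keep it. By (c), this case has probability $1-o(1)$.

On the intersection, $f=+1$. By (b), the posterior probability $\pi$ of $z=z_0$ given $\boldsymbol x$ is at most $(1+o(1))\alpha'\le\alpha$. Given $\boldsymbol x$, the simulated record has law

$$\pi Q_{z_0}+(1-\pi)Q_\nu=\frac\pi\alpha\big(\alpha Q_{z_0}+(1-\alpha)Q_\nu\big)+\Big(1-\frac\pi\alpha\Big)Q_\nu.$$

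Give $z'$ the law $(\pi/\alpha)\mu+(1-\pi/\alpha)\nu$. The laws of the two records are then within $\beta$. Couple the records optimally, and draw each type from its conditional law given the description and its own record. □

**Lemma 3.** *For every integer $L\ge1$, there are $\alpha\in[1/110,1/2]$ and distributions $\mu,\nu$ on $\{0,\dots,L^2+1\}$, both of mean at most 110, such that $(1-\alpha)\nu(\{1\})\ge\alpha$ and*

$$\alpha\,G(-1)+(1-\alpha)E_\nu[G]=E_\mu[G]$$

*for every polynomial $G$ of degree at most $L$.*

**Proof.** Interpolate at the nodes $0$ and $1+j^2$, for $0\le j\le L$:

$$G(-1)=\sum_z\ell_zG(z),\qquad\ell_z=\prod_{z'\ne z}\frac{1+z'}{z'-z}.$$

We use the two bounds

$$\prod_{i\ge1}\Big(1+\frac2{i^2}\Big)=\frac{\sinh(\sqrt2\,\pi)}{\sqrt2\,\pi}<10,\qquad\prod_{0\le i\le L,\ i\ne j}|i^2-j^2|\ge\frac{(L-j)!\,(L+j)!}2\ge\frac{(L!)^2}2.$$

They give $|\ell_0|\le20$, and $|\ell_z|\le40/(z(1+z))$ at the other nodes. Hence

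$$\sum_z(1+z)|\ell_z|\le20+40\sum_{j\ge0}\frac1{1+j^2}<110.$$

Also $\ell_1=-\prod_{i=1}^L(1+2/i^2)\le-1$ and $\sum_z\ell_z=1$. Let $1/\alpha$ be the sum of the positive $\ell_z$, and let $\mu$ and $\nu$ be the normalized positive and negative parts of $\ell$. The negative part has mass $1/\alpha-1\ge1$, and all the claims follow. □

**Proof of Theorem 4.** If $m<S/\ln S$, replace $S$ by $\lfloor m\ln m\rfloor\le S$, which changes $r(m,S)$ by a factor of at most 2. We may thus assume $m\ge S/\ln S$. Put

$$L=\lceil3\ln S\rceil,\qquad s=\frac mS\ge\frac1L,\qquad t=\max\left\{\frac1{49L},\ \frac{\sqrt s}{7L^{3/2}}\right\}.$$

Then $t\le s/7$, $t^2\le s/49$, and $t/s=\Omega(r(m,S))$ with an absolute constant.

Take $\alpha,\mu,\nu$ from Lemma 3, with $z_0=-1$ and $\alpha'=\alpha/2$. The record of type $z$ is a pair $(n^+,n^-)$ of independent Poisson counts, of means $s+tz$ and $s$.

*The mixtures are close.* Poisson laws satisfy

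$$\sum_i\frac{\mathrm{Poi}_\lambda(i)\,\mathrm{Poi}_{\lambda'}(i)}{\mathrm{Poi}_{\lambda_0}(i)}=e^{(\lambda-\lambda_0)(\lambda'-\lambda_0)/\lambda_0}.$$

By the Cauchy–Schwarz inequality, every finitely supported signed measure $\sigma$ therefore satisfies

$$\Big\|\int\mathrm{Poi}_\lambda\,\mathrm d\sigma\Big\|_1^2\le\sum_{j\ge0}\frac{\big(\int(\lambda-\lambda_0)^j\,\mathrm d\sigma\big)^2}{j!\,\lambda_0^{\,j}}.\tag{9}$$

Apply this to the difference of the two mixtures in Lemma 3, with $\lambda=s+tz$ and $\lambda_0=s+tL^2$. The terms with $j\le L$ vanish. We have $|\lambda-\lambda_0|\le2tL^2$, and the choice of $t$ gives $t^2L^3/\lambda_0\le1/49$. Since $j!\ge(j/e)^j$, each remaining term is at most $4(4e/49)^j\le4^{1-j}$. Lemma 2 thus applies with $\beta=2^{-L}\le S^{-2}$.

With $\lambda_0=s+t$, inequality (9) also shows that the total variation distance between $Q_{-1}$ and $Q_1$ is at most $\frac12\sqrt{e^{4/49}-1}<1/2$.

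*The test.* Suppose that a learner has expected excess risk at most $10^{-4}t/s$ on $\mathcal C(N,S)$. Draw $S$ independent simulated triples. Form the multiset containing $n_i^+$ copies of $(\boldsymbol x_i,+1)$ and $n_i^-$ copies of $(\boldsymbol x_i,-1)$, for each $i$. Give $m$ of its elements, drawn without replacement, to the learner, and obtain $H$. If there are too few elements, take $H=+1$. The same default applies to any computation that exceeds its time bound. Finally, choose $i$ uniformly, and accept if $z_i\in\{-1,1\}$ and $H(\boldsymbol x_i)\ne z_i$.

*Under $(P_0,P_0)$.* The descriptions are independent of the types and records. Given everything the learner sees, only record $i$ carries information about $z_i$. Both types $\pm1$ have prior probability at least $\alpha'\ge1/220$, and their record laws are within $1/2$. The test accepts with probability at least $1/440$.

*Under $(P_+,P_-)$.* Couple each triple with a legal one, and put $\Sigma=\sum_i(2s+tz_i')$. Always $\Sigma\ge13m/7$. Its mean is at most $(2+110/7)m<18m$, and its standard deviation is at most $\sqrt S\,t(L^2+2)=o(m)$. So with probability $1-o(1)$, all the following hold: the descriptions are distinct, $\Sigma\le19m$, all records agree, the multiset has at least $m$ elements, and $z_i=z_i'$ at the chosen index.

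Given distinct descriptions and their legal types, consider the problem with mass $(s+tz_i')/\Sigma$ on $(\boldsymbol x_i,+1)$ and mass $s/\Sigma$ on $(\boldsymbol x_i,-1)$. It has $f$ as a Bayes rule, so it belongs to $\mathcal C(N,S)$. Given its size, the legal multiset is an independent sample from this problem. The excess risk of $H$ on it is

$$\frac t\Sigma\sum_i|z_i'|\,[\![H(\boldsymbol x_i)\ne f(\boldsymbol x_i)]\!].$$

The test therefore accepts with probability at most

$$\frac{19m}{St}\cdot10^{-4}\,\frac ts+o(1)=0.0019+o(1).$$

Since $0.0019<1/440$, this contradicts Lemma 1(d). □

## 4. An application

Matching observations can also be produced on purpose, by requesting several labels for each observation. Repeating a query until its label is nearly certain is a classical remedy for bounded noise (Kääriäinen, 2006), and Awasthi et al. (2017) use boosting to reduce the average number of requests in a crowd model. Cheng et al. (2022) study the statistical value of repeated labels in generalized linear models. We ask what a fixed number of labels is worth to an efficient learner when the noise is arbitrary.

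Suppose that each observation comes with $k$ labels, independent given $\boldsymbol x$ and each of mean $u(\boldsymbol x)$. The number of descriptions is now unrestricted. Define

$$\Gamma_k(t)=\frac{1+T_k(1+2t)}2=1+k^2t\,\Phi_k(-t),\qquad\rho_k=\max_{0\le t\le1}\frac t{\Gamma_k(t)}.$$

**Theorem 5.** *Fix $k\ge1$ and $0<\zeta\le1$.*

(i) *If $y^*$ has an $(A,B)$-weak learner, SignedBoost attains $E[\epsilon(H)]\le\epsilon^*+\rho_k+\zeta$ from at most $(6^kB/\zeta)^{A'}$ observations with $k$ labels each.*

(ii) *Under (LWE), no polynomial-time learner given $k$ labels per observation attains $E[\epsilon(H)]\le\epsilon^*+\rho_k-\zeta$, for all large $N$, on every problem on $[-1,1]^N$ with a Bayes rule of margin $1/N$.*

**Proof.** (i) Use the last label as $y$. Build the weights as in Theorem 3, with the other $k-1$ labels as votes and $\Phi_k$ in place of $K$. Then $K_b=\Phi_k(bu)\ge0$, and we may take $M=6^k$. By (1) and (5),

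$$k^2R(H)\ge E\big[(\Gamma_k(\delta)-1)[\![H\ne y^*]\!]\big]-E\big[[\![H=y^*]\!]\big]=E\big[\Gamma_k(\delta)[\![H\ne y^*]\!]\big]-1.$$

Since $\delta\le\rho_k\Gamma_k(\delta)$, Theorem 2 bounds the expected excess risk by $\rho_k(1+k^2\zeta)$. This is at most $\rho_k+\zeta$, because $\Gamma_k(t)\ge k^2t$.

(ii) Let $t>0$ attain the maximum that defines $\rho_k$. Interpolate at the nodes $u_j=\sin^2(j\pi/(2k))$, for $0\le j\le k$. Then $G(-t)=\sum_j\ell_jG(u_j)$ for every polynomial $G$ of degree at most $k$, and $\ell_j$ has sign $(-1)^j$.

The polynomial $G(v)=\Gamma_k(-v)$ equals 1 at the even nodes and 0 at the odd ones. Hence the positive $\ell_j$ sum to $\Gamma_k(t)$. Let $\alpha=1/\Gamma_k(t)$, and let $\mu,\nu$ be the normalized positive and negative parts of $\ell$.

Let $Q_z$ be the law of $k$ independent labels of mean $z$. Its probabilities are polynomials of degree $k$ in $z$, so Lemma 2 applies with $z_0=-t$ and $\beta=0$. We take $c_1=1-\zeta/2$.

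Train the learner on the descriptions and records of simulated triples. Then draw one more triple, and accept with probability $|z|\,[\![zH(\boldsymbol x)<0]\!]$.

Under $(P_0,P_0)$, the prediction $H(\boldsymbol x)$ is independent of $z$. The equality of first moments gives $(1-\alpha)E_\nu[z]\ge\alpha t$. So the test accepts with probability at least

$$\min\{\alpha't,\ (1-\alpha')E_\nu[z]\}=c_1\rho_k\ge\rho_k-\zeta/2.$$

Under $(P_+,P_-)$, the descriptions are distinct with probability $1-o(1)$. The legal triples can thus be coupled with a sample from a random problem, in which $u(\boldsymbol x)$ is drawn beforehand from the law of $z'$ given $\boldsymbol x$, independently for each $\boldsymbol x$. Every such problem has Bayes rule $f$. The test accepts with probability at most the learner's expected excess risk plus $o(1)$. An excess risk of at most $\rho_k-\zeta$ would therefore contradict Lemma 1(d). □

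Table 1 gives some values. Since $\Gamma_k(\sinh^2a)=\cosh^2(ka)$, the product $k^2\rho_k$ tends to $\max_a(a/\cosh a)^2\approx0.439$.

Table 1
Optimal excess risk in polynomial time with $k$ labels per observation, under (LWE)

| $k$ | 1 | 2 | 3 | 5 | 7 | 10 |
|---|---|---|---|---|---|---|
| $\rho_k$ (%) | 50 | 12.5 | 5.16 | 1.79 | 0.91 | 0.44 |

At a single observation, $k$ labels reveal the Bayes class only when $\delta$ is at least of order $k^{-1/2}$. Boosting reaches an excess risk of order $k^{-2}$. With the weak learner that picks the best feature, it is also a forward feature selection method. For a Bayes rule of margin $\gamma_0$, one may take $\gamma=\gamma_0\lambda^2/4$ in Fig. 1. The number of selected features then does not depend on $N$, and the number of observations grows only as $\ln N$. The price is a sample size exponential in $k$, and a polynomial dependence on $1/\gamma_0$ and $1/\zeta$ that we have not optimized.
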